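# Network expectiles and a characterization of elicitable risk allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *network expectiles*, vector-valued risk measures in which each business line recovers fixed shares of its deficit from the other lines. Consider a law invariant, continuous, cash additive and positively homogeneous capital allocation. Suppose that it charges each line between its mean and its expectile of level $\alpha\in(1/2,1)$, grants no credit when the lines never offset each other, and lowers no capital when a stress scenario is added. We prove that such an allocation is elicitable if and only if it is the expectile of a *reversible* network. No regularity of the scoring function is assumed. Network expectiles are monotone and subadditive for a cone order attached to the network, and they depend on the copula unless the network has no links. Their total is coherent exactly when no line recovers more than its deficit. For a connected reversible network, the scoring function is essentially unique.

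## Introduction

Two requirements guide the choice of a risk measure. Coherence, in the sense of Artzner et al. (1999) [3], asks that capital respond correctly to larger losses and to mergers. Elicitability, emphasized by Gneiting (2011) [16], asks that the measure minimize an expected score, so that forecasts can be ranked. For a single risk, these requirements single out the expectiles of level at least $1/2$; see Bellini and Bignozzi (2015) [5] and Ziegel (2016) [27].

Maume-Deschamps, Rullière and Said (2017) [22] looked for the analogue for $d$ risks: an elicitable vector of capitals that reflects dependence and behaves coherently. They proposed scores built from norms and matrices, left the choice among them open, and noted the absence of an axiomatic characterization.

Later work shows why this is difficult. Ararat and Feinstein (2024) [1] proved that a cash additive, lower semicontinuous vector risk measure which is monotone and convex in every coordinate ignores dependence. Euler allocations of expected shortfall are not elicitable and are backtested with lexicographic scores; see Fissler and Hoga (2024) [13] and Koike et al. (2024) [20]. Armenti et al. (2018) [2] obtain allocations by minimizing total capital over an acceptance set, and Fissler et al. (2019) [12] left the elicitability of rules of this kind open. The geometric expectiles of Herrmann et al. (2018) [19] are elicitable by construction. Coherence has been obtained for set-valued expectiles by Daouia and Paindaveine (2019) [8] and by Ha and Hamel (2023) [17], but a set does not determine an allocation.

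We start from three rules on diversification credit and let elicitability determine the measure. The rules are stated relative to the stand-alone expectiles of a common level $\alpha\in(1/2,1)$. Theorem 4.1 finds all the elicitable allocations that obey them and are law invariant, continuous, cash additive and positively homogeneous. They are the minimizers of
$$x\longmapsto \mathbb E\big[(1-\alpha)\,|X-x|_\Sigma^2+(2\alpha-1)\operatorname{dist}_\Sigma(X-x,\mathbb R^d_-)^2\big],$$
where $|z|^2_\Sigma=z^T\Sigma z$ and $\Sigma$ is a positive definite matrix whose inverse has no positive off-diagonal entry. Each of them describes a network of mutual stop-loss covers in detailed balance.

The axioms mention neither networks nor subadditivity. Nevertheless, these allocations are monotone and subadditive for an order weaker than the coordinatewise one, which is how they escape the obstruction of [1]. Their total is coherent exactly when $\Sigma^{-1}$ has nonnegative row sums, that is, when $\Sigma$ is the Green matrix of a killed reversible Markov chain. The total then increases with positive dependence. We know of no earlier elicitable allocation that grants diversification credit, respects every stand-alone capital and has been shown to have a coherent total. For a connected network the score is also essentially unique. Forecast rankings then cannot depend on the choice of score, as they do for a single risk (Patton (2020) [24]).

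Several of our tools are known. The clearing equation is a version of that of Eisenberg and Noe (2001) [11] and of the reflection map of Harrison and Reiman (1981) [18]. Its order properties go back to Cottle and Veinott (1972) [6] and Crandall and Tartar (1980) [7]. See also Banerjee and Feinstein (2022) [4] for supermodularity, and Németh and Németh (2012) [23] for subadditive cone projections. The characterization uses a derivative-free form of Osband's principle (Fissler and Ziegel (2016) [14]), in the convex-analytic spirit of Frongillo and Kash (2012) [15]. Its last step borrows the topplings of the divisible sandpile of Levine and Peres (2009) [21].

Section 1 states the axioms. Section 2 constructs network expectiles, and Section 3 proves their coherence properties. Section 4 contains the characterization. Section 5 treats estimation and two limiting regimes.

## 1. Elicitable allocations

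Throughout, $d\ge2$, $\alpha\in(1/2,1)$ and $\beta=(2\alpha-1)/\alpha\in(0,1)$. Random vectors are square integrable and defined on an atomless probability space, and $X_i$ is the loss of line $i$. Inequalities between vectors and the operations $z_+$, $z_-=(-z)_+$, $\vee$, $\wedge$ are coordinatewise. We write $z\gg0$ when all coordinates are positive. The vector of ones is $\mathbf 1$, and the $j$th basis vector is $\mathbf 1_j$.

### 1.1. The axioms

Put $\ell(z)=\alpha z_+-(1-\alpha)z_-$. The $i$th coordinate of $\mathbb E[\ell(X-x)]$ has the sign of $e_\alpha(X_i)-x_i$, where $e_\alpha$ is the univariate expectile. The vector $\bar{\mathbf e}_\alpha(X)=(e_\alpha(X_1),\dots,e_\alpha(X_d))$ of *stand-alone capitals* is therefore the solution of
$$x=\mathbb E[X]+\beta\,\mathbb E[(X-x)_-].\tag{1.1}$$
In words, the safety loading is a fixed fraction of the capital expected to remain idle.

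**Definition 1.1 (Allocations).** An *allocation* is a law invariant, continuous map $T:L^2(\mathbb R^d)\to\mathbb R^d$ with $T(aX+b)=aT(X)+b$ for $a>0$ and $b\in\mathbb R^d$. Its *total* is $R=\langle\mathbf 1,T\rangle$. The total is *coherent* if it is subadditive and $X\le Y$ implies $R(X)\le R(Y)$.

We write $T(\mu)$ for $T(X)$ when $X$ has law $\mu$. For a nonzero finite measure $\mu$, we normalize first.

**Definition 1.2 (Elicitability).** A function $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$ *elicits* $T$ if, for every finitely supported law $\mu$, the vector $T(\mu)$ is the unique minimizer of $x\mapsto\int S(x,y)\,\mu(dy)$. The allocation is *elicitable* if such an $S$ exists.

We do not even ask that $S$ be measurable. The scores constructed below are valid for all square integrable laws.

The three rules are the following.

- **(A1) Safety loading and no undercut.** $\mathbb E[X]\le T(X)\le\bar{\mathbf e}_\alpha(X)$.
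- **(A2) No credit without offsetting.** Let $x=\bar{\mathbf e}_\alpha(X)$. If $\mathbb P(X\ge x\text{ or }X\le x)=1$, then $T(X)=x$.
- **(A3) Stress scenarios.** If $y\ge T(\mu)$ and $t\in[0,1]$, then $T((1-t)\mu+t\delta_y)\ge T(\mu)$.

The upper bound in (A1) is the single-line case of the no-undercut rule of Denault (2001) [10]. Rule (A2) refuses credit when a surplus in one line never coincides with a deficit in another. Rule (A3) says that adding a scenario in which every line exhausts its capital releases capital nowhere.

Expectiles are the natural benchmark here. With any stand-alone measure $\rho$ in place of $e_\alpha$, rule (A2) gives $T(Z\mathbf 1)=\rho(Z)\mathbf 1$. Thus $\rho$ is elicitable whenever $T$ is, and the univariate results [5, 27] apply if $\rho$ is coherent.

### 1.2. Matrix expectiles

We shall use the test laws
$$\mu_0=(1-\alpha)\delta_{\mathbf 1}+\alpha\delta_{-\mathbf 1},\qquad \mu_{\varepsilon,z}=(1-\varepsilon)\mu_0+\varepsilon\delta_z .$$
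The law $\mu_{\varepsilon,z}$ is that of a random vector which is affine in $z$. Hence $z\mapsto R(\mu_{\varepsilon,z})$ is convex whenever $R$ is subadditive and positively homogeneous.

The matrix expectile of [22] minimizes $\mathbb E[\varphi_0(X-x)]$, where
$$\varphi_0(z)=\alpha\, z_+^T\Sigma z_++(1-\alpha)\,z_-^T\Sigma z_-.\tag{1.2}$$
The next result explains why we need another construction.

**Proposition 1.3 (Failure of subadditivity).** *Let $\Sigma$ be symmetric and positive definite with nonnegative entries. If the total of the matrix expectile is subadditive, then $\Sigma$ is diagonal.*

*Proof.* The function $\varphi_0$ is strictly convex. For $x$ near $0$, the expected score under $\mu_0$ is $2\alpha(1-\alpha)x^T\Sigma x$ plus a constant. By convexity, the minimizer $x_\varepsilon$ under $\mu_{\varepsilon,z}$ tends to $0$ with $\varepsilon$. If $z$ has no zero coordinate, the first order condition for small $\varepsilon$ is
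$$4\alpha(1-\alpha)(1-\varepsilon)\Sigma x_\varepsilon=\varepsilon\nabla\varphi_0(z-x_\varepsilon).$$
Put $r=\Sigma^{-1}\mathbf 1$. The convex functions $R(\mu_{\varepsilon,z})/\varepsilon$ thus converge on a dense set to a positive multiple of $\langle r,\nabla\varphi_0(z)\rangle$. This limit must extend to a continuous function [26, Theorem 10.8].

When $z$ crosses $\{z_k=0\}$ at the point $\mathbf 1-\mathbf 1_k$, the derivative $\partial_k\varphi_0$ jumps by $2\alpha\sum_{i\ne k}\Sigma_{ki}$, and the other partial derivatives do not jump. So $r_k=0$ whenever row $k$ has a nonzero off-diagonal entry. For such a $k$, we also have $r_i=0$ for every $i$ with $\Sigma_{ki}\neq0$. This contradicts $(\Sigma r)_k=1$. ∎

## 2. Network expectiles

### 2.1. Clearing the deficits

**Definition 2.1 (Networks).** A *network* is a nonnegative matrix $P=(p_{ij})$ with zero diagonal and spectral radius less than $1$. It is *substochastic* if $\sum_ip_{ij}\le1$ for all $j$. It is *reversible* if $PD$ is symmetric for some diagonal matrix $D$ with positive diagonal.

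Line $j$ recovers the share $p_{ij}$ of its deficit from line $i$, which may in turn fall into deficit. Let $z$ be the vector of losses minus capitals. The resulting gross deficits $\lambda(z)$ and idle capitals $\sigma(z)$ are given by
$$\lambda(z)=(z+P\lambda(z))_+,\qquad \sigma(z)=(z+P\lambda(z))_- .\tag{2.1}$$
With $\pi(z)=(I-P)\lambda(z)$, we have $z=\pi(z)-\sigma(z)$. This decomposition replaces $z=z_+-z_-$.

Let $N=(I-P)^{-1}=\sum_{n\ge0}P^n$ and $c=N^T\mathbf 1\ge\mathbf 1$, and put $\|u\|_c=\sum_ic_i|u_i|$. We define the *network order* by
$$u\preceq v\iff Nu\le Nv .$$
Since $N$ is nonnegative, $u\le v$ implies $u\preceq v$.

We often use the following *comparison principle*, which is proved by iteration. Let $\Psi$ be a contraction that preserves $\le$, with fixed point $u^*$. Then $\Psi(u)\le u$ implies $u^*\le u$, and $\Psi(u)\ge u$ implies $u^*\ge u$. The same holds for $\preceq$.

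**Lemma 2.2 (Clearing).** *Equation (2.1) has a unique solution, with the following properties.*

1. *Each $\lambda_i$ is nondecreasing, positively homogeneous, convex and supermodular.*
2. *The map $\sigma$ is nonincreasing and $1$-Lipschitz for $\|\cdot\|_c$. Moreover $0\le\sigma(z)\le z_-$, and $\sigma(z)=z_-$ if $z\ge0$ or $z\le0$.*
3. *If $z\preceq z'$, then $\sigma(z')\preceq\sigma(z)$. For all $z,z'$, we have $\sigma(z+z')\preceq\sigma(z)+\sigma(z')$.*

*Proof.* Since $P^Tc=c-\mathbf 1$, the order preserving map $u\mapsto(z+Pu)_+$ is a contraction for $\|\cdot\|_c$. This gives existence and uniqueness.

(1) Consider the nondecreasing, positively homogeneous, convex functions $f$ such that
$$f(z+h+k)+f(z)\ge f(z+h)+f(z+k)\qquad\text{for all }h,k\ge0.$$
They are supermodular. Their class contains the coordinates and is stable under nonnegative combinations, positive parts and pointwise limits. It therefore contains each $\lambda_i$, as we see by iterating (2.1) from $0$.

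(2) Monotonicity and the bounds follow from (2.1) and (1). If $z\ge0$ then $\sigma(z)=0$, and if $z\le0$ then $\lambda(z)=0$. For $z\le z'$,
$$\|\sigma(z)-\sigma(z')\|_c=\langle c,z'-z\rangle-\langle\mathbf 1,\lambda(z')-\lambda(z)\rangle\le\|z'-z\|_c .$$
In general, $\sigma(z)$ and $\sigma(z')$ both lie between $\sigma(z\vee z')$ and $\sigma(z\wedge z')$, which gives the same bound.

(3) We claim that $\sigma(z)$ is the $\preceq$-least vector $u$ satisfying $u\ge0$ and $u+z\succeq0$. It satisfies these constraints, because $N(\sigma(z)+z)=\lambda(z)$. For any such $u$, the vector $v=N(u+z)\ge0$ satisfies $v=u+z+Pv$, so $v\ge(z+Pv)_+$. By comparison $v\ge\lambda(z)$, that is, $u\succeq\sigma(z)$. Now $\sigma(z)$ satisfies the constraints for $z'$ when $z\preceq z'$, and $\sigma(z)+\sigma(z')$ always satisfies those for $z+z'$. ∎

We record one explicit case. For $z^t=t\mathbf 1_j-(\mathbf 1-\mathbf 1_j)$ and $|t|$ small,
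$$\lambda(z^t)=t_+\mathbf 1_j,\qquad \pi(z^t)=t_+(I-P)\mathbf 1_j.\tag{2.2}$$

### 2.2. Construction

By Lemma 2.2, the map
$$\Phi_X(x)=\mathbb E[X]+\beta\,\mathbb E[\sigma(X-x)]$$
is a contraction of ratio $\beta$, and it preserves both $\le$ and $\preceq$.

**Definition 2.3 (Network expectiles).** The *network expectile* $\mathbf e^P_\alpha(X)$ is the fixed point of $\Phi_X$. Equivalently, it is the unique solution of $\mathbb E[V_P(X-x)]=0$, where
$$V_P(z)=\alpha z+(2\alpha-1)\sigma(z)=(1-\alpha)z+(2\alpha-1)\pi(z).\tag{2.3}$$

This is equation (1.1), with idle capital counted after clearing. For $P=0$ we recover $\bar{\mathbf e}_\alpha$. Note that $V_P=\ell$ on $\mathbb R^d_+\cup\mathbb R^d_-$, and that the $j$th coordinate of $V_P(z)$ is $\alpha z_j$ whenever $z_j>0$.

**Proposition 2.4 (Recovering the network).** *The map $\mathbf e^P_\alpha$ is an allocation, and it determines $P$.*

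*Proof.* Law invariance, cash additivity and homogeneity follow from the definition. The contraction property gives
$$(1-\beta)\|\mathbf e^P_\alpha(X)-\mathbf e^P_\alpha(Y)\|_c\le(1+\beta)\,\mathbb E\|X-Y\|_c.$$
For $x$ near $0$, we have $\int V_P(y-x)\,\mu_0(dy)=-2\alpha(1-\alpha)x$. Thus $x_\varepsilon=\mathbf e^P_\alpha(\mu_{\varepsilon,z})$ tends to $0$ and satisfies $2\alpha(1-\alpha)(1-\varepsilon)x_\varepsilon=\varepsilon V_P(z-x_\varepsilon)$ for small $\varepsilon$. Hence
$$V_P(z)=2\alpha(1-\alpha)\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbf e^P_\alpha(\mu_{\varepsilon,z}).\tag{2.4}$$
This determines $\pi$, and then $P$ by (2.2). ∎

**Example.** For $d=2$, one finds $\sigma_1(z)=(z_1+p_{12}(z_2)_+)_-$, and symmetrically for $\sigma_2$. Take $p_{12}=p_{21}=p<1$, and let $X_1,X_2$ be fair Bernoulli variables with $\mathbb P(X_1\ne X_2)=r$. Each line receives
$$\frac{\alpha-(2\alpha-1)pr}{1-(2\alpha-1)pr}.$$
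This equals the stand-alone capital $\alpha$ when the risks coincide. It decreases to the mean $1/2$ as $pr\to1$.

### 2.3. Reversible networks and their scores

Call a symmetric positive definite matrix $\Sigma$ *admissible* if $G=\Sigma^{-1}$ has no positive off-diagonal entry. Admissible matrices correspond to reversible networks through
$$G=(I-P)D.\tag{2.5}$$
Indeed, if $PD$ is symmetric, then $D^{-1/2}PD^{1/2}$ is symmetric with spectral radius less than $1$, so $G$ is positive definite. Conversely, given $G$, let $D$ be its diagonal and put $P=I-GD^{-1}$. This nonnegative matrix has zero diagonal and is similar to $I-D^{-1/2}GD^{-1/2}$. Its Perron root is therefore less than $1$.

Since $G\mathbf 1=D(I-P)^T\mathbf 1$, the network is substochastic exactly when $\Sigma^{-1}\mathbf 1\ge0$. In that case $\Sigma=D^{-1}N$ is the Green matrix of a killed reversible Markov chain; see Dellacherie et al. (2014) [9].

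**Proposition 2.5 (Scoring function).** *Let $P$ and $\Sigma$ be related by (2.5), and put*
$$\varphi(z)=(1-\alpha)|z|_\Sigma^2+(2\alpha-1)\operatorname{dist}_\Sigma(z,\mathbb R^d_-)^2 .\tag{2.6}$$
*Then $\nabla\varphi=2\Sigma V_P$, and $\mathbf e^P_\alpha(X)$ is the unique minimizer of $x\mapsto\mathbb E[\varphi(X-x)]$.*

*Proof.* We have $\Sigma\pi(z)=D^{-1}\lambda(z)\ge0$ and $\sigma(z)^T\Sigma\pi(z)=0$. So $-\sigma(z)$ is the projection of $z$ on $\mathbb R^d_-$ for $|\cdot|_\Sigma$, and $\pi(z)$ is the residual. The squared distance is convex with gradient $2\Sigma\pi(z)$. The expected score is thus strictly convex, with gradient $-2\Sigma\,\mathbb E[V_P(X-x)]$. ∎

By orthogonality, $\varphi=\alpha\,\pi^T\Sigma\pi+(1-\alpha)\,\sigma^T\Sigma\sigma$. This is the score (1.2), with positive and negative parts taken in the geometry of $\Sigma$.

## 3. Coherence properties of network expectiles

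In this section $P$ is any network, reversible or not, and $T=\mathbf e^P_\alpha$.

**Proposition 3.1 (Diversification credit).** *The allocation $T$ satisfies (A1)–(A3), and each of its coordinates is nondecreasing in $\alpha$. If $p_{ij}>0$ and $X_i,X_j$ are independent and nonconstant, then $T_i(X)<e_\alpha(X_i)$.*

*Proof.* Since $\sigma\ge0$, we have $T(X)\ge\mathbb E[X]$. Let $\bar x=\bar{\mathbf e}_\alpha(X)$. By (1.1) and Lemma 2.2(2), $\Phi_X(\bar x)\le\bar x$, with equality in the situation of (A2). This proves (A1) and (A2).

Let $x=T(\mu)$ and $y\ge x$. The map $\Phi$ of the law $(1-t)\mu+t\delta_y$ sends $x$ to $(1-t)x+ty\ge x$, which proves (A3). Monotonicity in $\alpha$ also follows by comparison, because $\Phi_X(x)$ is nondecreasing in $\beta$.

For the last assertion, let $x=T(X)$. By (A1) and independence, the event $\{X_i<x_i,\ X_j>x_j\}$ has positive probability. On this event $\sigma_i(X-x)<(X_i-x_i)_-$. Hence $x_i<\mathbb E[X_i]+\beta\,\mathbb E[(X_i-x_i)_-]$, which means that $x_i<e_\alpha(X_i)$. ∎

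In particular, $T_i(X)$ lies between the endpoints of the support of $X_i$. If $P\neq0$, independent copies and identical copies of a nonconstant risk receive different capitals, so $T$ depends on the copula.

We write $X\le_{sm}Y$ if $\mathbb E f(X)\le\mathbb E f(Y)$ for every supermodular $f$ for which both sides exist. This is the usual way to say that $Y$ has the same margins as $X$ and is more positively dependent.

**Theorem 3.2 (Coherence).**

1. *$T(X+Y)\preceq T(X)+T(Y)$.*
2. *If $X\le Y$ almost surely, or if $X\le_{sm}Y$, then $T(X)\preceq T(Y)$.*
3. *The total $R$ is coherent if and only if $P$ is substochastic. In that case $R$ is nondecreasing for $\le_{sm}$, and*
$$e_\alpha\Big(\sum_iX_i\Big)\le R(X)\le\sum_ie_\alpha(X_i).\tag{3.1}$$

*Proof.* (1) Let $x=T(X)$ and $y=T(Y)$. Lemma 2.2(3) gives $\Phi_{X+Y}(x+y)\preceq x+y$, and we apply the comparison principle for $\preceq$.

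(2) Since $N\sigma(z)=\lambda(z)-Nz$,
$$N\Phi_X(x)=\beta Nx+\mathbb E\big[(1-\beta)NX+\beta\lambda(X-x)\big].$$
Each coordinate of the integrand is a nondecreasing, supermodular, Lipschitz function of $X$. With $y=T(Y)$, we get $\Phi_X(y)\preceq\Phi_Y(y)=y$, and hence $T(X)\preceq y$.

(3) Put $r=(I-P)^T\mathbf 1$, so that $R=\langle r,NT\rangle$. If $P$ is substochastic, then $r\ge0$, and (1) and (2) pass to $R$. In this case
$$\langle\mathbf 1,\sigma(z)\rangle=\langle r,\lambda(z)\rangle-\langle\mathbf 1,z\rangle\tag{3.2}$$
is at least $\langle\mathbf 1,z\rangle_-$. With $L=\sum_iX_i$, we obtain $R(X)\ge\mathbb E[L]+\beta\,\mathbb E[(L-R(X))_-]$. This is the lower bound in (3.1). The upper bound follows from (A1).

Conversely, suppose that $R$ is subadditive. By (2.4) and the observation opening Section 1.2, $\langle\mathbf 1,V_P\rangle$ is convex. So is $\langle\mathbf 1,\pi\rangle$, by (2.3). Then (2.2) shows that $t\mapsto r_jt_+$ is convex near $0$, which forces $r_j\ge0$. ∎

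For every network, the weighted total $\langle c,T\rangle=\langle\mathbf 1,NT\rangle$ is monotone and subadditive. Substochasticity is what allows equal weights.

## 4. Axiomatic characterization

**Theorem 4.1 (Characterization).** *Let $\alpha\in(1/2,1)$ and let $T$ be an allocation in the sense of Definition 1.1. The following are equivalent.*

1. *$T$ is elicitable and satisfies (A1)–(A3).*
2. *$T=\mathbf e^P_\alpha$ for a reversible network $P$.*
3. *There is an admissible matrix $\Sigma$ such that $T(X)$ minimizes $\mathbb E[\varphi(X-x)]$ for every $X$, with $\varphi$ given by (2.6).*

*The network $P$ is then unique, and the total of $T$ is coherent if and only if $\Sigma^{-1}\mathbf 1\ge0$.*

Sections 2 and 3 prove everything except that (1) implies (2). For this implication we use two classical results.

- *Rockafellar's theorem* [26, Theorem 24.8 and Corollary 24.2.1]. Suppose that $w:\mathbb R^d\to\mathbb R^d$ is *cyclically monotone*, meaning that $\sum_k\langle w(z_k),z_{k+1}-z_k\rangle\le0$ for every finite cycle $z_0,\dots,z_n=z_0$. Then there is a finite convex function $\psi$ with $w(z)\in\partial\psi(z)$ for all $z$. The increments of $\psi$ along segments are the line integrals of $w$.
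- *The Poincaré–Miranda theorem.* A continuous map from a cube of $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th coordinate has opposite signs on the two faces orthogonal to $\mathbf 1_i$.

In Sections 4.1 and 4.2, $T$ satisfies (1) and $S$ elicits $T$. All measures are nonnegative and finitely supported. Rule (A2) takes the following form for $\mu\neq0$:
$$\operatorname{supp}\mu\subset\{y\ge x\}\cup\{y\le x\}\ \text{ and }\int\ell(y-x)\,\mu(dy)=0\quad\Longrightarrow\quad T(\mu)=x.\tag{4.1}$$

### 4.1. An identification function

We first extract a convex function from the behavior of the score on extreme scenarios. Put $O(x,x')=\{y\ge x\vee x'\}\cup\{y\le x\wedge x'\}$.

**Lemma 4.2 (Slopes at infinity).** *There are a strictly convex function $F:\mathbb R^d\to\mathbb R$ and a selection $g(x)\in\partial F(x)$ such that*
$$\lim_{M\to\infty}\frac{S(x',w+Mb)-S(x,w+Mb)}{M}=\langle g(x)-g(x'),\ell(b)\rangle\tag{4.2}$$
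*for all $x,x',w$, and all $b$ with $b\gg0$ or $-b\gg0$.*

*Proof.* Fix $x,x'$, and write $O=O(x,x')$ and $\Delta(y)=S(x',y)-S(x,y)$. Define
$$m(v)=\inf\Big\{\int\Delta\,d\mu:\ \operatorname{supp}\mu\subset O,\ \int\ell(y-x)\,\mu(dy)=v\Big\}.$$
The values of $\ell(y-x)$ on $O$ contain a translate of $\mathbb R^d_+$ and a translate of $\mathbb R^d_-$. So every $v$, including $0$, is reached by a nonzero measure. By (4.1) and elicitability, $m(0)=0$. Adding a fixed measure that reaches $-v$ then shows that $m(v)>-\infty$.

Thus $m$ is finite and sublinear, and it has a linear minorant $\langle a(x,x'),\cdot\rangle$. Applying this also to the pair $(x',x)$, we get
$$\langle a(x,x'),\ell(y-x)\rangle\le\Delta(y)\le-\langle a(x',x),\ell(y-x')\rangle,\qquad y\in O.\tag{4.3}$$
Take $y=\pm Mb$ with $b\gg0$ and let $M\to\infty$. This gives $a(x',x)=-a(x,x')$. The limit in (4.2) therefore exists and equals $\langle a(x,x'),\ell(b)\rangle$. Score differences telescope, so $a(x,x')=g(x)-g(x')$ with $g(x)=a(x,0)$.

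Given a cycle $(x_k)$, take $y$ above all its points and add the left inequalities (4.3) for the pairs $(x_k,x_{k+1})$. We obtain
$$\sum_k\langle g(x_{k+1}),x_k-x_{k+1}\rangle\le0 .$$
So $g$ is cyclically monotone, and Rockafellar's theorem provides $F$.

Finally, let $x\ne x'$, and choose $\mu\neq0$ on $O$ with $\int\ell(y-x)\,\mu(dy)=0$. The minimizer is unique, so $\int\Delta\,d\mu>0$. Also, $\int\ell(y-x')\,\mu(dy)$ is a positive multiple of $x-x'$. The right inequality in (4.3) gives $\langle g(x)-g(x'),x-x'\rangle>0$. Hence $F$ is strictly convex. ∎

We now balance an arbitrary scenario against extreme ones.

**Lemma 4.3 (Identification).** *There is a positively homogeneous map $V:\mathbb R^d\to\mathbb R^d$, with $V\le\ell$ everywhere and $V=\ell$ on $\mathbb R^d_+\cup\mathbb R^d_-$, such that*
$$S(x',y)-S(x,y)\ge\langle g(x)-g(x'),V(y-x)\rangle\qquad\text{for all }x,x',y.\tag{4.4}$$
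*In particular, if $\mu\ne0$ and $\int V(y-x)\,\mu(dy)=0$, then $T(\mu)=x$.*

*Proof.* Let $B$ be the invertible matrix with columns $b_j=\mathbf 1_j+\frac{1-\alpha}{2d}\mathbf 1\gg0$. For $t\in\mathbb R^d$ and $M>0$, put
$$\nu_{t,M}=\sum_j\Big(\frac{(t_j)_+}{\alpha M}\,\delta_{Mb_j}+\frac{(t_j)_-}{(1-\alpha)M}\,\delta_{-Mb_j}\Big),\qquad\text{so that }\int\ell\,d\nu_{t,M}=Bt.$$
Fix $z$ with $\max_i|z_i|=1$, and let $t\in[-3,3]^d$.

If $t_i=3$, then $\int y_i\,d\nu_{t,M}\ge3/2$. The $i$th mean of $\delta_z+\nu_{t,M}$ is then positive, and (A1) gives $T_i(\delta_z+\nu_{t,M})>0$. If $t_i=-3$, then $(Bt)_i\le-3/2$. The $i$th expectile is then negative, and (A1) gives $T_i(\delta_z+\nu_{t,M})<0$.

Since $T$ is continuous in the weights, the Poincaré–Miranda theorem yields $t^M\in[-3,3]^d$ with
$$T(\delta_z+\nu_{t^M,M})=0.$$
When $z\ge0$ or $z\le0$, we take instead $t^M=-B^{-1}\ell(z)$, which has the same property by (4.1).

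Choose a sequence $M\to\infty$ along which $t^M$ converges to some $t$, and define $V(sz)=-sBt$ for $s\ge0$. Then $V=\ell$ on the two orthants. By (A1), $\ell(z)+Bt^M\ge0$, so $V\le\ell$.

For $s>0$, the image of $\delta_z+\nu_{t^M,M}$ under $y\mapsto x+sy$ has allocation $x$. With $\Delta$ as before,
$$0\le\Delta(x+sz)+\int\Delta(x+sy)\,\nu_{t^M,M}(dy).$$
By (4.2), the integral tends to $s\langle g(x)-g(x'),Bt\rangle$. This proves (4.4) for $y\ne x$. For $y=x$, it follows from $T(\delta_x)=x$. Integrating (4.4) proves the last assertion. ∎

The next step is the only one that uses (A3).

**Lemma 4.4 (Lines in deficit).** *If $w_i>0$, then $V_i(w)=\alpha w_i$.*

*Proof.* Otherwise $V_i(w)<\alpha w_i$, because $V\le\ell$. We can then choose $z\gg0$ with $z_i<w_i$ and $\alpha z-V(w)\gg0$. Put $u=z-w$, so that $u_i<0$.

By (4.1), the measure $\mu=\delta_z+\frac{\alpha}{(1-\alpha)M}\delta_{-Mz}$ has $T(\mu)=0$. For large $M$ we have $-Mz-u\le0$, and
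$$v:=-\int V(y-u)\,\mu(dy)=\alpha z-V(w)+\frac{\alpha}{M}u\gg0 .$$
Take $M'>0$ so large that $y^*=u+M'v\ge0$, and put $\mu'=\mu+(\alpha M')^{-1}\delta_{y^*}$. Then $\int V(y-u)\,\mu'(dy)=0$, so $T(\mu')=u$ by Lemma 4.3. Adding the scenario $y^*\ge T(\mu)$ has lowered the capital of line $i$. This contradicts (A3). ∎

### 4.2. Finding the network

**Lemma 4.5 (Symmetrization).** *Let $\eta$ be a smooth, compactly supported probability density, and let $H$ be the Hessian of $F*\eta$ at a point $x_0$. Then $z\mapsto HV(z)$ is cyclically monotone. The point $x_0$ can be chosen so that $H$ is positive definite.*

*Proof.* Let $(z_k)$ be a cycle and $s>0$. Add the inequalities (4.4) for $x=y-sz_k$ and $x'=y-sz_{k+1}$. By homogeneity of $V$,
$$\sum_k\langle g(y-sz_k)-g(y-sz_{k+1}),V(z_k)\rangle\le0\qquad\text{for all }y.$$
The map $g$ is locally bounded and equals $\nabla F$ almost everywhere. Integrate against $\eta(x_0-y)\,dy$, divide by $s$ and let $s\to0$. This gives $\sum_k\langle HV(z_k),z_{k+1}-z_k\rangle\le0$.

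The smooth function $f=F*\eta$ is strictly convex. For some $\varepsilon>0$, we thus have $f(x)-f(0)-\langle\nabla f(0),x\rangle\ge2\varepsilon$ on the unit sphere. The minimum of $f(x)-\langle\nabla f(0),x\rangle-\varepsilon|x|^2$ over the unit ball is then attained at an interior point. At that point, all eigenvalues of the Hessian of $f$ are at least $2\varepsilon$. ∎

*Proof of Theorem 4.1.* Let $\Sigma$ be a positive definite matrix given by Lemma 4.5. Let $G=\Sigma^{-1}$, with columns $G_j$, and put $q(z)=\frac12|z|^2_\Sigma$. By Rockafellar's theorem, $\Sigma V(z)\in\partial\psi(z)$ for a finite convex function $\psi$ with $\psi(0)=0$. Define the continuous function
$$h=\frac{\alpha q-\psi}{2\alpha-1}.$$
On $\mathbb R^d_-$ we have $V(z)=(1-\alpha)z$. Integration along rays gives $h=q$ there.

*Step 1: $h$ is invariant under topplings.* The *toppling* of line $j$ is the map
$$\tau_jz=z-\frac{(z_j)_+}{G_{jj}}\,G_j ,$$
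which removes the deficit of that line. Since $\Sigma G_j=\mathbf 1_j$,
$$q(\tau_jz)=q(z)-\frac{(z_j)_+^2}{2G_{jj}}.\tag{4.5}$$
For the same reason, the increments of $\alpha q-\psi$ in the direction $G_j$ are integrals of $\alpha y_j-V_j(y)$. By Lemma 4.4, this integrand vanishes when $y_j>0$. Hence $h(\tau_jz)=h(z)$ for all $z$.

*Step 2: $\Sigma$ is admissible.* Consider the nonempty open set
$$U_j=\{z:\ z_j>0,\ \text{and } z_i<0,\ (\tau_jz)_i<0\text{ for all }i\ne j\}.$$
On $U_j$ we have $h(z)=q(\tau_jz)$. By (4.5), $\psi$ is a quadratic function there, and
$$V(z)=G\nabla\psi(z)=(1-\alpha)z+(2\alpha-1)\frac{z_j}{G_{jj}}\,G_j,\qquad z\in U_j.\tag{4.6}$$
For $i\ne j$, the inequality $V\le\ell$ reads $V_i(z)\le(1-\alpha)z_i$. Hence $G_{ij}\le0$.

*Step 3: topplings determine $h$.* Let $P$ be the reversible network attached to $\Sigma$ by (2.5), and put $h_P=(\alpha q-\varphi/2)/(2\alpha-1)$. The function $\varphi/2$ has gradient $\Sigma V_P$. By the properties of $V_P$ noted after Definition 2.3, the same arguments show that $h_P$ equals $q$ on $\mathbb R^d_-$ and is invariant under topplings.

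Start from any $z^0$, and obtain $z^{n+1}$ by toppling a largest coordinate of $z^n$. By (4.5), the sequence $q(z^n)$ is nonincreasing, so $(z^n)$ is bounded. Its decrements are summable, so $\max_j(z^n_j)_+\to0$. A subsequence therefore converges to a point of $\mathbb R^d_-$. The continuous function $h-h_P$ is constant along the sequence and vanishes at this limit. Thus $h(z^0)=h_P(z^0)$.

It follows that $\psi=\varphi/2$. This function is differentiable, so $V=V_P$. By Lemma 4.3, $T$ and $\mathbf e^P_\alpha$ agree on finitely supported laws. By continuity they agree on $L^2(\mathbb R^d)$. ∎

### 4.3. Consequences for backtesting

**Corollary 4.6 (Detailed balance).** *A network expectile of level $\alpha\in(1/2,1)$ is elicitable if and only if its network is reversible.*

*Proof.* Sufficiency is Proposition 2.5. Every network expectile satisfies (A1)–(A3). If it is elicitable, it is therefore the expectile of a reversible network, and the two networks coincide by Proposition 2.4. ∎

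For instance, one cover that is not reciprocated, with $p_{ij}>0=p_{ji}$, destroys elicitability.

A reversible network is *connected* if the graph whose edges are the pairs with $p_{ij}>0$ is connected. The matrices $D$ and $\Sigma$ are then determined up to a positive factor.

**Theorem 4.7 (Uniqueness of the score).** *Let $d\ge2$ and $\alpha\in(1/2,1)$, and let $P$ be reversible and connected. A function $S$ elicits $\mathbf e^P_\alpha$ if and only if*
$$S(x,y)=\kappa\,\varphi(y-x)+k(y)$$
*for a constant $\kappa>0$ and a function $k$.*

*Proof.* Only necessity needs proof. Apply the preceding construction to $S$. It gives $V=V_P$. Let $H$ be the Hessian of $F*\eta$ at any point. By Lemma 4.5, $HV$ is a gradient, so its Jacobian on $U_j$ is symmetric. By (4.6), $HG_j\mathbf 1_j^T$ is then symmetric, which means that $HG_j=\gamma_j\mathbf 1_j$ for some $\gamma_j$.

The symmetric matrix $GHG$ has entries $G_{ij}\gamma_j$. So $\gamma_i=\gamma_j$ along every edge, and $H$ is a multiple of $\Sigma$. After a linear change of variables, $f=F*\eta$ therefore has Hessian $\gamma(x)I$. For $j\ne i$, we get $\partial_i\gamma=\partial_j(\partial_i\partial_jf)=0$, so $\gamma$ is constant.

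Thus $F*\eta$ lies in the finite-dimensional space spanned by $q$ and the affine functions. Letting $\eta$ concentrate at $0$, we see that $F$ does too. Hence $g(x)-g(x')=2\kappa\Sigma(x-x')$, and $\kappa>0$ by strict convexity. Applying (4.4) in both directions gives
$$2\kappa\langle x-x',\Sigma V_P(y-x)\rangle\le S(x',y)-S(x,y)\le2\kappa\langle x-x',\Sigma V_P(y-x')\rangle .$$
Since $V_P$ is continuous, $S(\cdot,y)$ is differentiable and has the same gradient as $\kappa\varphi(y-\cdot)$. ∎

**Remark 4.8.** Rule (A3) cannot be removed from Theorem 4.1. For a reversible $P\neq0$, consider the strongly convex loss $(1-\alpha)|z|^2_\Sigma+(2\alpha-1)|\sigma(-z)|^2_\Sigma$. Its gradient is $2\Sigma W(z)$, with $W(z)=(1-\alpha)z+(2\alpha-1)\sigma(-z)$. By Lemma 2.2(2), the allocation it elicits satisfies (A1) and (A2). However, $W_i(z)<\alpha z_i$ when $z_i>0>z_j$ and $p_{ij}>0$. The limit (2.4) recovers $W$ from this allocation, which is therefore not a network expectile of level $\alpha$.

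## 5. Estimation and asymptotic behavior

When the law of $X$ is known, the iterates of $\Phi_X$ converge geometrically. When it can only be sampled, we can use stochastic approximation, as was done for matrix expectiles in [22].

**Proposition 5.1 (Stochastic estimation).** *Let $P$ be reversible, and let $X^1,X^2,\dots$ be independent copies of $X$. Let $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. For any $x_0\in\mathbb R^d$, the sequence $x_{n+1}=x_n+\gamma_nV_P(X^{n+1}-x_n)$ converges almost surely to $\mathbf e^P_\alpha(X)$.*

*Proof.* Put $a_n=|x_n-\mathbf e^P_\alpha(X)|_\Sigma^2$. The function $\varphi-(1-\alpha)|\cdot|_\Sigma^2$ is convex and $V_P$ is Lipschitz. Hence, for some constant $C$,
$$\mathbb E[a_{n+1}\mid X^1,\dots,X^n]\le(1+C\gamma_n^2)a_n-2(1-\alpha)\gamma_na_n+C\gamma_n^2 .$$
By the almost supermartingale theorem of Robbins and Siegmund (1971) [25], $a_n$ converges and $\sum\gamma_na_n<\infty$ almost surely. The limit is therefore $0$. ∎

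**Proposition 5.2 (Extreme levels).** *For every network, the $i$th coordinate of $\mathbf e^P_\alpha(X)$ increases to $\operatorname{ess\,sup}X_i$ as $\alpha\uparrow1$.*

*Proof.* Let $x=\mathbf e^P_\alpha(X)$ and $\bar x=\bar{\mathbf e}_\alpha(X)$. By (2.3) and (A1),
$$\mathbb E[(X-x)_+]\le\mathbb E[\lambda(X-x)]=\tfrac{1-\alpha}{2\alpha-1}N(x-\mathbb E[X])\le\tfrac{1-\alpha}{2\alpha-1}N(\bar x-\mathbb E[X])=N\,\mathbb E[(X-\bar x)_+].$$
Univariate expectiles increase to the essential supremum, so the right side tends to $0$. The claim follows, since $x$ is nondecreasing in $\alpha$ and $x\le\bar x$. ∎

The upper bound in (3.1) is attained for $P=0$. The lower bound, which corresponds to full pooling, is approached by elicitable allocations that treat all lines alike.

**Proposition 5.3 (Full pooling).** *Let $0\le\theta<1$ and $p_{ij}=\theta/(d-1)$ for $i\ne j$. Then $\mathbf e^P_\alpha$ is elicitable and its total is coherent. With $L=\sum_iX_i$,*
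$$0\le R(X)-e_\alpha(L)\le(1-\theta)(d-1)\frac{2\alpha-1}{1-\alpha}\sum_i\mathbb E[(X_i-\mathbb E X_i)_+].$$

*Proof.* The network is symmetric and substochastic, so only the last inequality needs proof. If $\sigma(z)\ne0$, then $\lambda_k(z)=0$ for some $k$. Summing $\lambda_i\le(z_i)_++(P\lambda)_i$ over $i\ne k$ gives
$$\langle\mathbf 1,\lambda\rangle\le\langle\mathbf 1,z_+\rangle+\frac{d-2}{d-1}\langle\mathbf 1,\lambda\rangle .$$
By (3.2), we deduce that
$$\langle\mathbf 1,\sigma(z)\rangle\le\langle\mathbf 1,z\rangle_-+(1-\theta)(d-1)\langle\mathbf 1,z_+\rangle,$$
and this also holds when $\sigma(z)=0$. Using $\mathbf e^P_\alpha(X)\ge\mathbb E[X]$, we obtain
$$R(X)-\mathbb E[L]-\beta\,\mathbb E[(L-R(X))_-]\le\beta(1-\theta)(d-1)\sum_i\mathbb E[(X_i-\mathbb EX_i)_+].$$
As a function of $R(X)$, the left side vanishes at $e_\alpha(L)$ and has slope at least $1-\beta$. Finally, $\beta/(1-\beta)=(2\alpha-1)/(1-\alpha)$. ∎

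## Conclusion

For allocations that obey (A1)–(A3), elicitability leaves only one choice to the user, namely a reversible network of mutual covers. When this network is substochastic, the allocation has a coherent total that increases with positive dependence. When it is connected, there is essentially one score with which to backtest it.

The results have three limits. All lines share one level $\alpha\in(1/2,1)$. The no-undercut property is proved for single lines and not for coalitions. The total is a coherent functional of the whole loss vector, which in general differs from the expectile of the aggregate loss. Two natural next questions are how to choose the network from data, and which elicitable allocations with a coherent total appear when (A3) is dropped.
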